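\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\toL}{\xrightarrow{L}}
\newcommand{\toR}{\xrightarrow{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]

\title{Relative Majorization by Two-Component Transforms:\\ Exponential Length and NP-Hardness}
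\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majorization of vectors with $n$ components can always be realized by $n-1$ stochastic transforms, each acting on two components. We consider the transforms of this kind that preserve a given positive weight vector, also known as elementary thermal operations. For suitable weights, arbitrarily close to uniform, we construct a conversion that such transforms can perform, but that cannot be performed exactly with fewer than $\Omega(1.29^n)$ of them, even by mixing different sequences. This rules out the polynomial bound suggested by numerical work. We also prove that deciding whether an exact conversion exists is NP-hard when the vectors and the weights are given in binary. The hardness extends to continuous thermomajorization.
\end{abstract}

\section{Introduction}

Majorization began as a way of comparing income distributions, and its oldest characterization is operational: a vector is majorized by another when it can be reached from it by transfers between two components at a time \cite{MOA}. Few transfers are needed. For vectors with $n$ components, $n-1$ of the classical $\bT$-transforms suffice, and Bruno and Vaccaro \cite{BV} obtained the same bound for their triangular $\bA$- and $\bB$-transforms.

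These are the extreme cases of a single family. Fix a positive weight vector $\bd$, as in the theory of relative majorization \cite{Ve}, and allow every stochastic matrix that preserves $\bd$ and acts on two components. Uniform weights give the $\bT$-transforms, and widely separated weights give the triangular transforms in the limit (see \cite{CCGL} for more general limits). The relation generated by these matrices is the simple $\bd$-majorization of \cite[Ch.~14]{MOA}. In thermodynamics, $\bd$ is a Gibbs vector, the matrices are the elementary thermal operations of Lostaglio, Alhambra and Perry \cite{LAP}, and the two extremes are infinite and zero temperature.

Much less is known between the extremes. In general, two-component transforms achieve fewer conversions than arbitrary $\bd$-preserving stochastic matrices \cite{LAP,MH}; the exceptional weights were classified in \cite{HM}. If mixtures of sequences are allowed, $n!$ steps always suffice \cite{LAP}. Son and Ng \cite{SN} improved this bound by a factor $n-3$, and their computations for $n\le 7$ suggested that the true growth is polynomial. They also pointed out that no efficient test for convertibility is known. The Markovian subfamily describes heat exchange among $n$ bodies \cite{Zy}. For it, Lostaglio and Korzekwa \cite{LK} gave a finite test, based on a search through sequences of orderings.

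We show that, for general weights, there is no polynomial bound on the number of steps and, unless $\mathrm{P}=\mathrm{NP}$, no efficiently checkable equivalent condition. Section~\ref{pre} contains the definitions. In Section~\ref{sec:length} we construct conversions that need at least $(5/3)^{n/2-3}$ transforms. In Section~\ref{sec:hard} we prove NP-hardness, both for the whole family and for the Markovian subfamily. Section~\ref{appl} gives the consequences for thermal operations.

\section{Preliminaries}\label{pre}

Vectors are rows unless stated otherwise. A $\bT$-transform is a convex combination of the identity and a transposition. An $\bA$-transform moves a fraction $\lambda\in[0,1]$ of one component to a component of smaller index, and a $\bB$-transform moves it to one of larger index. For nonincreasing vectors, $\x\prec\y$ means that $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for all $k$, with equality for $k=n$.

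\begin{theorem}[\cite{MOA,BV}]\label{th:classic}
For nonincreasing $\x,\y\in\mathbb{R}_+^n$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\x\prec\y$;
\item[(2)] at most $n-1$ $\bT$-transforms carry $\y$ to $\x$;
\item[(3)] at most $n-1$ $\bA$-transforms carry $\x$ to $\y$;
\item[(4)] at most $n-1$ $\bB$-transforms carry $\y$ to $\x$.
\end{enumerate}
\end{theorem}

From now on vectors need not be ordered, and $\bd$ is a vector with positive components.

\begin{definition}
Let $i\ne j$ and $0\le f\le\min\{d_i,d_j\}$. The \emph{$\bd$-transform} on $i,j$ with flow $f$ is the matrix $\bT$ that agrees with the identity except for the entries
\[
T_{ij}=\frac{f}{d_i},\qquad T_{ii}=1-\frac{f}{d_i},\qquad T_{ji}=\frac{f}{d_j},\qquad T_{jj}=1-\frac{f}{d_j}.
\]
It is a \emph{swap} if $f=\min\{d_i,d_j\}$. It is \emph{Markovian} if $f\le d_id_j/(d_i+d_j)$, and an \emph{averaging} if equality holds here.
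\end{definition}

These are all the row-stochastic matrices that fix $\bd$ and act on two components. If $i<j$ and $f=\lambda d_j$, then $\bT$ tends to an $\bA$-transform as $d_j/d_i\to0$. The opposite limit gives the $\bB$-transforms. Moreover, when $d_i\ge d_j$, the swap is exactly the triangular transform that moves the fraction $1-d_j/d_i$ of component $i$ to component $j$, followed by the transposition of $i$ and $j$.

The \emph{ratios} of a vector $\y$ are the numbers $r_i=y_i/d_i$. The ratios of $\y\bT$ are
\begin{equation}\label{eq:ratios}
r_i'=r_i+\frac{f}{d_i}(r_j-r_i),\qquad r_j'=r_j+\frac{f}{d_j}(r_i-r_j),
\end{equation}
the others being unchanged. Thus the column $\br$ of ratios becomes $\bT\br$, and each new ratio is a convex combination of old ones. An averaging makes the two ratios equal. A swap gives the component of smaller weight the former ratio of the other.

\begin{definition}
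Let $\cT_N(\y)$ be the set of vectors obtained from $\y$ by at most $N$ successive $\bd$-transforms, and let $\cT(\y)=\bigcup_N\cT_N(\y)$. Let $\cM(\y)$ be the set of vectors obtained from $\y$ by finitely many Markovian $\bd$-transforms.
\end{definition}

Allowing mixtures of sequences amounts to taking the convex hull, denoted by $\conv$. Since a $\bd$-transform is an affine function of its flow, expanding a product gives the following standard fact.

\begin{lemma}\label{lem:convex}
Every vector of $\cT_N(\y)$ is a convex combination of vectors obtained from $\y$ by at most $N$ swaps. Every vector of $\cM(\y)$ is a convex combination of vectors obtained from $\y$ by averagings.
\end{lemma}

Whether $\x$ belongs to one of these sets, or to its convex hull, is unaffected if we add the same multiple of $\bd$ to $\x$ and $\y$, or multiply both by the same positive number. Hence we may work with real vectors of equal sum, and turn them into probability vectors at the end.

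\section{Majorization by short sequences of $\bd$-transforms}\label{sec:length}

The bound $n-1$ of Theorem~\ref{th:classic} becomes exponential under an arbitrarily small perturbation of the uniform weights.

\begin{theorem}\label{th:length}
For every $n\ge9$ there are distinct integers $E_1,\dots,E_n$ and a number $\beta_0>0$ with the following property. If $0<\beta<\beta_0$ and $d_i=e^{-\beta E_i}$, then there are probability vectors $\x,\y$ such that $\x\in\cT(\y)$, but
\[
\x\notin\conv\cT_N(\y)\qquad\text{for every }N<(5/3)^{n/2-3}.
\]
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item[(1)] For small $\beta$ a swap is almost a transposition, and its defect defines a sorting problem with costs.
\item[(2)] The costs can be arranged so that they are minimized lexicographically.
\item[(3)] For a particular instance, the optimal solution is determined layer by layer through a substitution on words.
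\item[(4)] These words grow exponentially.
\end{enumerate}

\begin{definition}
Consider $n$ distinct integers, called \emph{tokens}, and slots $1,\dots,n$ with \emph{positions} $0<\rho_1<\dots<\rho_n$. An \emph{arrangement} puts one token in each slot. Exchanging the tokens $a,b$ that occupy slots $k,\ell$ costs
\[
|a-b|\,(\rho_k-\rho_\ell)^2 .
\]
A \emph{schedule} is a finite sequence of exchanges. A schedule from an arrangement $\sigma$ to an arrangement $\tau$ is \emph{optimal} if its total cost is minimum.
\end{definition}

All costs are positive, so optimal schedules exist and never repeat an arrangement. Sorting has been studied with costs that depend on the slots \cite{FM} and with costs that depend on the tokens \cite{Bi}. Here they depend on both.

\begin{lemma}\label{lem:transfer}
Let the tokens be $E_1,\dots,E_n$, and suppose that every optimal schedule from $\sigma$ to $\tau$ has more than $N$ exchanges. Put $d_i=e^{-\beta E_i}$. For all sufficiently small $\beta>0$, there are probability vectors $\y$ and $\x\in\cT(\y)\setminus\conv\cT_N(\y)$.
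\end{lemma}

\begin{proof}
Let $\y$ be the vector whose $i$-th ratio is the position of $E_i$ in $\sigma$, and let $c_i$ be the position of $E_i$ in $\tau$. Given a schedule $\Sigma$ starting at $\sigma$, apply the swap on $i,j$ whenever $\Sigma$ exchanges $E_i$ and $E_j$. This carries $\y$ to a vector $\x^\Sigma$, and every sequence of swaps arises in this way.

Fix $\Sigma$ and let $\beta\to0$. By (\ref{eq:ratios}), a swap interchanges two ratios up to an error $O(\beta)$. Therefore, at every stage, the $i$-th ratio is the current position of $E_i$ plus $O(\beta)$. Again by (\ref{eq:ratios}), a swap with $d_i\ge d_j$ decreases the quantity $\sum_k d_kr_k^2$ by
\[
\frac{d_j}{d_i}(d_i-d_j)(r_i-r_j)^2,
\]
which is $\beta$ times the cost of the exchange, plus $O(\beta^2)$. Let $r_i^\Sigma$ be the final ratios. From the identity $2c r=r^2+c^2-(r-c)^2$ we obtain
\begin{equation}\label{eq:value}
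2\sum_ic_ix_i^\Sigma=K-\beta\,\mathrm{cost}(\Sigma)-\sum_id_i(r_i^\Sigma-c_i)^2+O(\beta^2),
\end{equation}
where $K=\sum_i(y_i^2/d_i+d_ic_i^2)$ does not depend on $\Sigma$. The last sum in (\ref{eq:value}) is $O(\beta^2)$ if $\Sigma$ ends at $\tau$, and has a positive limit otherwise.

Let $\x$ be the vector produced by a fixed optimal schedule. There are finitely many schedules $\Sigma$ with at most $N$ exchanges, and each of them either misses $\tau$ or has a cost larger than the optimum. By (\ref{eq:value}), for small $\beta$ we have
\begin{equation}\label{eq:separate}
\sum_ic_ix_i>\sum_ic_ix_i^\Sigma
\end{equation}
for all of them. Lemma~\ref{lem:convex} gives $\x\notin\conv\cT_N(\y)$, and it only remains to normalize.
\end{proof}

A \emph{bond} is a pair of consecutive slots. A schedule is \emph{local} if all its exchanges take place at bonds. The \emph{load} of a bond is the sum of $|a-b|$ over the exchanges at that bond. Given a ranking of the bonds, a local schedule from $\sigma$ to $\tau$ is \emph{minimal} if its list of loads, in order of rank, is lexicographically least among all local schedules from $\sigma$ to $\tau$.

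\begin{lemma}\label{lem:lex}
For any tokens, any $\sigma,\tau$ and any ranking of the bonds, the positions can be chosen so that every optimal schedule is local and minimal.
\end{lemma}

\begin{proof}
Give the bond of rank $j$ the length $\xi^j$, where $0<\xi\le1/2$. Let $\Delta$ be the largest difference between two tokens.

Consider an exchange of $a,b$ that spans at least two bonds. Let $\kappa$ be the length of the longest of them and $\nu$ the total length of the others, so that $0<\nu\le2\xi\kappa$. This exchange costs at least $|a-b|\kappa^2+2\kappa\nu$, because $|a-b|\ge1$. We can obtain the same result by moving $a$ and $b$ to the two ends of the longest bond, with at most one exchange each, exchanging them there, and repeating the preliminary exchanges of slots. This costs at most $|a-b|\kappa^2+2\Delta\nu^2$, which is smaller when $2\xi\Delta<1$. Hence optimal schedules are local.

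A local schedule with loads $\Lambda_1,\Lambda_2,\dots$ costs $\sum_j\xi^{2j}\Lambda_j$. Only finitely many local schedules repeat no arrangement. For small $\xi$, their order by cost is the lexicographic order of their loads. Any other local schedule can be shortened to one of them without increasing a load, and the lemma follows.
\end{proof}

We now describe the instance. Let $n\ge5$ and $m=\lfloor(n-1)/2\rfloor$. The tokens are $0$, of \emph{level} $0$, and two tokens $s_k,t_k$ of level $k$ for $k=1,\dots,m$, given by
\begin{equation}\label{eq:tokens}
s_k=(-10)^k,\qquad t_1=-5,\qquad t_k=\tfrac12s_{k-1}-s_k=-1.05\,s_k\quad(k\ge2).
\end{equation}
The initial arrangement is
\[
\sigma=(t_1,t_2,\dots,t_m,0,s_m,\dots,s_2,s_1).
\]
If $n$ is even, we insert one more token $s_{m+1}$, of level $m+1$, just after $0$. The final arrangement $\tau$ differs from $\sigma$ only in that $t_1$ and $s_1$ have changed places.

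For $1\le k\le m$ write $k'=n+1-k$. The bonds of level $k$ are $L_k=\{k,k+1\}$ and $R_k=\{k'-1,k'\}$. We rank them in the order
\[
L_1,\ R_1,\ R_2,\ L_2,\ L_3,\ R_3,\ R_4,\ L_4,\ \dots,
\]
with the central bond last if $n$ is even. The side ranked first at level $k$ is the \emph{leading side} of that level: left for odd $k$, and right for even $k$. Let $C_k=\{k+1,\dots,k'-1\}$.

Fix a minimal schedule. Suppose that the bonds of level at most $k$ move only tokens of level at most $k$. The $2k$ slots outside $C_k$ then always hold such tokens. There are $2k+1$ of these tokens, so exactly one lies in $C_k$. We call it the \emph{$k$-active} token. It changes precisely at the exchanges at $L_k$ and $R_k$. List these exchanges in order of time, and group them into \emph{runs}, that is, maximal strings on the same side. We write $z\toL z'$ or $z\toR z'$ for a run, where its \emph{ends} $z,z'$ are the $k$-active tokens just before and just after it. The chain of all the runs is denoted by $W_k$.

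For $k\ge2$, suppose that $W_{k-1}$ has $p$ runs on the leading side of level $k$. We define tokens $u_0,\dots,u_p\in\{s_k,t_k\}$ as follows.
\begin{itemize}
\item The token $u_0=u_p$ is the one of level $k$ that $\sigma$ places on the leading side: $t_k$ for odd $k$, and $s_k$ for even $k$.
\item For $0<i<p$, exactly one run of the other side lies between the $i$-th and the $(i+1)$-th of the $p$ runs. We put $u_i=t_k$ if $s_{k-1}$ is one of its ends, and $u_i=s_k$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:structure}
In a minimal schedule, the following hold for $k=1,\dots,m$.
\begin{enumerate}
\item[(i)] The bonds of level at most $k$ move only tokens of level at most $k$.
\item[(ii)] $W_1$ is $0\toR s_1\toL t_1\toR0$. For odd $k\ge3$, $W_k$ is obtained from $W_{k-1}$ by replacing its $i$-th left run $z\toL z'$ with
\begin{equation}\label{eq:rule}
z\toL u_{i-1}\toR u_i\toL z'
\end{equation}
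whenever $u_{i-1}\ne u_i$. For even $k$ the same holds with the two sides interchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=1$. The content of slot $1$ must change from $-5$ to $-10$, and no token lies between these values. The load of $L_1$ is therefore least exactly when this bond is used once. At that moment slot $n$ holds a token $u\notin\{s_1,t_1\}$, so the load of $R_1$ is at least $|s_1-u|+|u-t_1|\ge15$. The value $15$ is attainable. It requires $u=0$, and that the content of slot $n$ move monotonically from $s_1$ to $0$ and then to $t_1$. The only token between $s_1$ and $0$ is $t_1$, which stays in slot $1$ during the first of these passages. Thus $R_1$ is used exactly twice, and (i) and (ii) follow.

Now let $k\ge2$, and assume the statements for smaller levels. We treat the case in which the left side leads; the other case is its mirror image. Call an exchange at $L_{k-1}$ a \emph{left request}, and one at $R_{k-1}$ a \emph{right request}. Both kinds occur, by (ii). Call the $(k-1)$-active token the \emph{old} token. At all times, $C_{k-1}=\{k,\dots,k'\}$ contains exactly the old token and the tokens of level at least $k$. The exchanges of lower level constrain those inside $C_{k-1}$ in only one way: the old token must be in slot $k$ at every left request, and in slot $k'$ at every right request.

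\smallskip
\emph{Step 1: the meaning of $u_i$.} Let $0<i<p$, and let $z\toR z'$ be the run that defines $u_i$. We claim that, among the tokens $u$ of level at least $k$, the token $u_i$ is the unique minimizer of
\begin{equation}\label{eq:detour}
|z-u|+|u-z'|=|2u-(z+z')|.
\end{equation}
The equality holds because $|u|>|z|,|z'|$. The point $(z+z')/2$ lies between $s_k$ and $t_k$, while the tokens of higher level lie outside that interval. So only $s_k$ and $t_k$ compete. By (\ref{eq:tokens}), $s_k+t_k=s_{k-1}/2$, and $t_k$ has the sign of $s_{k-1}$. Hence $t_k$ wins if $(z+z')/s_{k-1}>1/2$, and $s_k$ wins if this quotient is less than $1/2$.

For $k=2$, the only run in question has ends $s_1,t_1$, and the quotient is $3/2$. For $k\ge3$, the run is on the leading side of level $k-1$, so by (ii) at most one of its ends has level $k-1$. Tokens of lower level have absolute value at most $0.105|s_{k-1}|$, and $t_{k-1}/s_{k-1}<0$. The quotient is thus at least $0.895$ if $s_{k-1}$ is an end, and at most $0.21$ otherwise. This proves the claim.

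\smallskip
\emph{Step 2: the exchanges at $L_k$.} Cut the schedule at the left requests. The bonds ranked after $L_k$ can rearrange the slots $k+1,\dots,k'$ at will. Within a piece, we may therefore use any exchanges at $L_k$ that produce the same final content of slot $k$ and keep the old token out of that slot at right requests. By minimality, each piece puts the least possible load on $L_k$. There are three kinds of pieces.

(a) Between two left requests of the same run, the old token is in slot $k$ at both ends and does not change. So $L_k$ is not used.

(b) Consider the piece between the $i$-th and the $(i+1)$-th left run, and let $z\toR z'$ be the right run in it. The first exchange at $L_k$ precedes this run, and replaces $z$ in slot $k$ by a token $u$ of level at least $k$. The last one follows the run, and replaces a token $u'$ of level at least $k$ by $z'$. By the triangle inequality, the load is at least the value of (\ref{eq:detour}) at $u$, and also at $u'$. The value at $u_i$ is attainable with two exchanges. By Step 1, $u=u'=u_i$, and there is no further exchange at $L_k$.

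(c) In the first piece, the content of slot $k$ changes from $u_0$ to an old token $z$. The last exchange at $L_k$ follows all right requests of the piece, and replaces some token $u'$ of level at least $k$ by $z$. No token of level at least $k$ lies strictly between $u_0$ and $z$. Hence the least load $|u_0-z|$ requires $u'=u_0$ and a single exchange. The last piece is symmetric.

In summary, $L_k$ is used exactly twice for each left run. If the $i$-th left run is $z\toL z'$, an \emph{opening} exchange before it replaces $u_{i-1}$ by $z$ in slot $k$, and a \emph{closing} exchange after it replaces $z'$ by $u_i$. No right request occurs between the two.

\smallskip
\emph{Step 3: the exchanges at $R_k$.} Call a token \emph{near} if its level is at most $k$. By Step 2, the slots $k+1,\dots,k'$ always contain exactly two near tokens. For $u\in\{s_k,t_k\}$, let $\bar u$ be the other element of this pair. Call the start, the end, the right requests and the exchanges at $L_k$ the \emph{checkpoints}. If slot $k'$ is to hold only near tokens, its content at each checkpoint is forced:
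\begin{equation}\label{eq:forced}
\begin{array}{ll}
\text{the old token}&\text{at a right request,}\\
\bar u_{i-1}&\text{at the $i$-th opening exchange,}\\
\bar u_i&\text{at the $i$-th closing exchange,}\\
\bar u_0=\bar u_p&\text{at the start and at the end.}
\end{array}
\end{equation}
Indeed, at an exchange at $L_k$, slot $k'$ must hold the near token that does not take part.

The two near tokens do not change between consecutive checkpoints. So (\ref{eq:forced}) can be met with at most one exchange at $R_k$ in each such interval, while the bonds ranked after $R_k$ move the other near token wherever it is needed in $C_k$.

Now cut the schedule at the right requests. A piece contains at most one left run, and hence at most two exchanges at $L_k$. It can thus be carried out with a load of at most $3|s_k-t_k|<7\cdot10^k$ on $R_k$. Slot $k'$ holds a near token when the piece begins, and a near token differs from every token of higher level by more than $8\cdot10^k$. By minimality, $R_k$ moves only near tokens, which proves (i). By minimality again, $R_k$ is used once between consecutive checkpoints if (\ref{eq:forced}) demands a change, and is not used otherwise.

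\smallskip
\emph{Step 4: the chain $W_k$.} From the $i$-th opening exchange to the $i$-th closing exchange, the $k$-active token evolves as $z\toL u_i\toL z'$ if $u_{i-1}=u_i$, and as in (\ref{eq:rule}) otherwise. Next consider a right run $z\toR z'$ of $W_{k-1}$, during which slot $k$ holds some $u_i$. By (\ref{eq:forced}), $R_k$ is used once before and once after this run, and the $k$-active token evolves as $z\toR\bar u_i\toR z'$. There are no other exchanges of level $k$. Merging consecutive exchanges on the same side gives (ii).
\end{proof}

\begin{lemma}\label{lem:growth}
If $m\ge4$, every minimal schedule has at least $(5/3)^{m-2}$ exchanges.
\end{lemma}

\begin{proof}
For $k\ge2$, record the sequence $u_0,\dots,u_p$ of level $k$ as a word $P_k$ in the letters $s,t$. Each pair $u_{i-1}u_i$ of consecutive letters yields one or two runs of $W_k$ on the leading side of level $k$. Label such a run $t$ if $s_k$ is one of its ends, and $s$ otherwise. By (\ref{eq:rule}), the labels form the word $\varphi(P_k)$ obtained by applying
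\[
ss\mapsto s,\qquad tt\mapsto s,\qquad st\mapsto ts,\qquad ts\mapsto st
\]
to all the overlapping pairs of consecutive letters, and concatenating the results. Every $W_k$ begins and ends with a right run. Hence $P_{k+1}=s\,\varphi(P_k)\,s$ for odd $k$, while for even $k$ the word $P_{k+1}$ is $\varphi(P_k)$ with its first and last letters set to $t$. In particular,
\[
P_2=sts,\qquad P_3=tsst,\qquad P_4=sststss.
\]

A \emph{block} is a maximal string of equal letters. Call it \emph{inner} if it avoids the first two and the last two letters of the word. An inner block, together with its two neighboring letters, is transformed by $\varphi$ as follows:
\[
s\,t^j\,s\mapsto t\,s^{j+1}\,t\quad(j\ge1),\qquad
t\,s\,t\mapsto s\,tt\,s,\qquad
t\,s^j\,t\mapsto s\,t\,s^{j-1}\,t\,s\quad(j\ge2).
\]
These images avoid the first and last letters of $\varphi(P_k)$, so they survive in $P_{k+1}$. Deleting the two extreme letters of an image leaves one or three inner blocks of $P_{k+1}$. The images of different blocks share at most the two letters produced by one pair, so different blocks have different descendants. The following table lists the descendants of five kinds of blocks, and assigns a score to each kind.
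\[
\begin{array}{c|ccccc}
\text{block}&t&tt&s&ss&sss\\ \hline
\text{descendants}&ss&sss&tt&t,\ s,\ t&t,\ ss,\ t\\
\text{score}&81&105&63&135&175\\
\text{score of the descendants}&135&175&105&225&297
\end{array}
\]
In each column the score is multiplied by at least $5/3$. The inner blocks of $P_4$ have total score $225$. Therefore $P_m$ has at least $\frac{225}{175}(5/3)^{m-4}$ inner blocks. Each begins with a change of letter, and by (\ref{eq:rule}) each change accounts for three exchanges of level $m$. Since $3\cdot\frac{225}{175}>(5/3)^2$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:length}]
Let $E_1,\dots,E_n$ be the tokens of the instance above, and choose the positions by Lemma~\ref{lem:lex}. Since $n\ge9$, we have $m\ge4$. By Lemma~\ref{lem:growth}, every optimal schedule has at least $(5/3)^{m-2}\ge(5/3)^{n/2-3}$ exchanges. Apply Lemma~\ref{lem:transfer} with the largest integer $N<(5/3)^{n/2-3}$.
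\end{proof}

\begin{example}
For $n=5$ we have $\sigma=(-5,-105,0,100,-10)$. A minimal schedule uses the bonds
\[
R_2,\ R_1,\ L_2,\ R_2,\ L_2,\ L_1,\ L_2,\ R_2,\ R_1,\ L_2,\ R_2,
\]
and its chain $W_2$ is
\[
0\toR100\toL-105\toR-10\toL-5\toR-105\toL100\toR0 .
\]
The two end tokens could be interchanged in one step, but the cheapest way takes eleven.
\end{example}

\section{Majorization by arbitrary sequences of $\bd$-transforms}\label{sec:hard}

Long sequences do not by themselves exclude a simple criterion such as condition (1) of Theorem~\ref{th:classic}. The next result does, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{th:hard}
Given a positive rational vector $\bd$ and rational probability vectors $\x,\y$, all written in binary, each of the following is NP-hard to decide:
\begin{enumerate}
\item[(1)] $\x\in\cT(\y)$;
\item[(2)] $\x\in\conv\cT(\y)$;
\item[(3)] $\x\in\cM(\y)$.
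\end{enumerate}
\end{theorem}

H\"aggstr\"om and Hirscher \cite{HH} proved NP-hardness for a related averaging problem, in which the weights are equal and the permitted pairs are the edges of a given graph. In Theorem~\ref{th:hard} all pairs are permitted, and the difficulty comes from the weights.

We need two lemmas, which we prove in two variants at once. A \emph{contact} means a swap in the \emph{general variant}, and an averaging in the \emph{Markovian variant}. In this section components are indexed from $0$. Let
\begin{equation}\label{eq:weights}
d_0=1,\qquad A=d_1+\dots+d_m\le\tfrac12 .
\end{equation}
For $i\in[m]=\{1,\dots,m\}$, let $\lambda_i$ be the flow of a contact between $0$ and $i$. Thus $\lambda_i=d_i$ in the general variant, and $\lambda_i=d_i/(1+d_i)$ in the Markovian one. For $S\subseteq[m]$ put $S^c=[m]\setminus S$ and
\[
g(S)=\prod_{i\in S}(1-\lambda_i).
\]
By (\ref{eq:weights}), $g(S)\ge1/2$. We write $\bv(S)=\sum_{i\in S}v_i$. The first lemma is modeled on a product inequality of Gollin et al.\ \cite{Go} for averaging on graphs.

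\begin{lemma}\label{lem:product}
Let $\bv$ be obtained from $(1,0,\dots,0)$ by contacts, and by steps that decrease some components while keeping them nonnegative. Then $\bv(S)\le1-g(S)$ for every $S\subseteq[m]$.
\end{lemma}

\begin{proof}
Put $\lambda_0=1$, so that $g(S)=0$ when $0\in S$, and let $h(S)=1-\bv(S)$. We show by induction on the number of steps that $h(S)\ge g(S)$ for all $S\subseteq\{0,\dots,m\}$. This holds initially. It always holds when $0\in S$, because $\bv$ is nonnegative with sum at most $1$.

Let $S\subseteq[m]$. Only a contact between some $i\in S$ and some $j\notin S$ can decrease $h(S)$. Put $S_0=S\setminus\{i\}$, and let $h'$ be the value of $h(S)$ after the contact.

For a swap with $\gamma=d_i/d_j\le1$, the new $i$-th component is $\gamma v_j$. This case includes $j=0$. We get
\[
h'=(1-\gamma)h(S_0)+\gamma h(S_0\cup\{j\})\ge g(S_0)(1-\gamma d_j)=g(S).
\]
For a swap with $\gamma=d_j/d_i<1$, the new $i$-th component is $(1-\gamma)v_i+v_j$, and
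\[
h'=\gamma h(S_0\cup\{j\})+(1-\gamma)h(S\cup\{j\})\ge g(S_0)(1-d_j)(1-d_i+d_j).
\]
This is at least $g(S)$, since $(1-d_j)(1-d_i+d_j)=1-d_i+d_j(d_i-d_j)$.

For an averaging, the new $i$-th component is $\gamma(v_i+v_j)$ with $\gamma=d_i/(d_i+d_j)$. Hence $h'=(1-\gamma)h(S_0)+\gamma h(S\cup\{j\})$. If $j=0$, then $\gamma=\lambda_i$, and $h'\ge g(S)$. If $j\ge1$, then
\[
h'\ge\frac{g(S)}{d_i+d_j}\left(d_j(1+d_i)+\frac{d_i}{1+d_j}\right)\ge g(S),
\]
because $d_j+1/(1+d_j)\ge1$.
\end{proof}

A \emph{reset} sets one component to $0$. It idealizes a contact with a component of very large weight and ratio $0$. Define
\[
\Phi(\x)=x_0-\sum_{i=1}^mx_i,\qquad \Phi^*=\max_{S\subseteq[m]}\bigl(2-g(S)-g(S^c)\bigr).
\]

\begin{lemma}\label{lem:game}
Start from $(-1,d_1,\dots,d_m)$ and apply contacts and resets.
\begin{enumerate}
\item[(i)] For every $S\subseteq[m]$ one can reach a vector $\x$ with $x_0=1-g(S^c)$ and $\x([m])=-(1-g(S))$.
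\item[(ii)] Every reachable vector $\x$ satisfies $\Phi(\x)\le\Phi^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each $i\in S$ in turn, reset $i$ and put it in contact with $0$. This multiplies $x_0$ by $1-\lambda_i$. Afterwards $x_0=-g(S)$ and $\x(S)=-(1-g(S))$. Now reset $0$. For each $i\in S^c$, put $i$ in contact with $0$ and then reset $i$. Each such contact multiplies $1-x_0$ by $1-\lambda_i$, which gives the required vector.

(ii) We first make two observations. Let $\bv$ be the negative part of the current vector, that is, $v_i=\max\{-x_i,0\}$. Initially $\bv=(1,0,\dots,0)$. After a contact $\bT$ the negative part is at most $\bv\bT$, and a reset can only decrease it. Therefore the sum of $\bv$ never increases, and Lemma~\ref{lem:product} applies to $\bv$ at all times.

Next, suppose that at some moment $r_0=\theta\ge0$, and let $U=\{i:r_i>\theta\}$. We claim that from then on
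\begin{equation}\label{eq:future}
r_0\le1-(1-\theta)g(U).
\end{equation}
Let $\bw$ be the column with entries $\max\{r_i-\theta,0\}$. A move replaces $\bw$ by a column that is at most $\bM\bw$. Here $\bM$ is the matrix of the contact or, for a reset, the diagonal matrix that deletes one component. After moves $\bM_1,\dots,\bM_N$, the entry $w_0$ is thus at most the product of the row $(1,0,\dots,0)\bM_N\cdots\bM_1$ with the initial $\bw$. Lemma~\ref{lem:product} applies to this row. The initial $\bw$ vanishes outside $U$, and its entries are at most $1-\theta$, since all ratios stay in $[-1,1]$. Hence $w_0\le(1-\theta)(1-g(U))$, which gives (\ref{eq:future}).

Now consider any sequence of moves. If $r_0<0$ throughout, the final value of $\Phi$ is at most $\bv([m])\le1-g([m])\le\Phi^*$. Otherwise, consider the first move after which $r_0=\theta\ge0$. Just after this move, let $S=\{i:r_i<0\}$ and $U=\{i:r_i>\theta\}$, and let $\bv$ be the negative part. The sets $S,U$ are disjoint subsets of $[m]$. By the two observations, the final value of $\Phi$ satisfies
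\begin{equation}\label{eq:split}
\Phi\le\bv(S)+1-(1-\theta)g(U).
\end{equation}
If the move is a reset, then $\theta=0$, and (\ref{eq:split}) gives $\Phi\le2-g(S)-g(U)\le\Phi^*$.

Otherwise the move is a contact between $0$ and some $i$. Let $-\delta<0$ be the value of $r_0$ before it. By (\ref{eq:ratios}), $\theta\le-\delta+\lambda_i(1+\delta)$, that is,
\[
1-\theta\ge(1-\lambda_i)(1+\delta).
\]
The new ratio of $i$ is $-\delta$ after a swap, and $\theta$ after an averaging. In both cases $i\notin U$ and $v_i\le d_i\delta$. From (\ref{eq:split}) and Lemma~\ref{lem:product} we obtain
\begin{align*}
\Phi&\le1-g(S\setminus\{i\})+d_i\delta+1-(1+\delta)g(U\cup\{i\})\\
&\le2-g(S\setminus\{i\})-g(U\cup\{i\})&&\text{(since $d_i\le\tfrac12\le g(U\cup\{i\})$)}\\
&\le\Phi^*&&\text{(since the two sets are disjoint).}\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
We reduce from the NP-complete problem \textsc{Partition} \cite{Ka}: given positive integers $b_1,\dots,b_m$ with sum $B$, decide whether $b(S)=\sum_{i\in S}b_i$ equals $B/2$ for some $S$. Doubling the integers if necessary, we assume that $B$ is even. Put
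\[
\varepsilon=\frac1{4B},\qquad\eta=\frac{\varepsilon^2}{100},\qquad q=e^{-\varepsilon B/2}=e^{-1/8}.
\]
In polynomial time we can compute rational numbers $\lambda_i$ and $\omega$ such that
\[
|1-\lambda_i-e^{-\varepsilon b_i}|\le\eta/m,\qquad1-q-3\eta\le\omega\le1-q-2\eta.
\]
Then $\lambda_i>0$, $\sum_i\lambda_i\le1/3$, $\omega>\eta$, and
\begin{equation}\label{eq:approx}
|g(S)-e^{-\varepsilon b(S)}|\le\eta\qquad\text{for all }S\subseteq[m].
\end{equation}
Set $d_0=1$. For $i\in[m]$, set $d_i=\lambda_i$ in the general variant, and $d_i=\lambda_i/(1-\lambda_i)$ in the Markovian one. Then (\ref{eq:weights}) holds. Add a last component of weight $d_{m+1}=3/\eta$, and let
\[
\y=(-1,\ d_1,\dots,d_m,\ 0),\qquad
\x=\Bigl(\omega,\ -\frac{\omega d_1}{A},\dots,-\frac{\omega d_m}{A},\ A-1\Bigr).
\]
These vectors have the same sum, and $\Phi(\x)=2\omega$. As explained in Section~\ref{pre}, they can be replaced by probability vectors.

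In every vector of $\cT(\y)$, all ratios lie in $[-1,1]$. The sum of the components $0,\dots,m$ therefore differs from its initial value by at most $2(1+A)\le3$. Since the total is conserved,
\begin{equation}\label{eq:reservoir}
|r_{m+1}|\le\eta.
\end{equation}
Given a sequence of contacts, compare it with the sequence of moves of Lemma~\ref{lem:game} in which each contact between $i$ and $m+1$ is read as a reset of $i$. After such a contact, $r_i$ equals the value of $r_{m+1}$ just before or just after it, so $|r_i|\le\eta$. The other contacts form the same convex combinations of ratios in both sequences. By induction, the ratios of $0,\dots,m$ in the two sequences differ by at most $\eta$, whatever their length.

Suppose that no partition exists. Then $|b(S)-B/2|\ge1$ for every $S$, and (\ref{eq:approx}) gives
\[
g(S)+g(S^c)\ge2q\cosh\varepsilon-2\eta\ge2q+q\varepsilon^2-2\eta.
\]
By Lemma~\ref{lem:game}(ii) and the comparison, every vector obtained from $\y$ by contacts satisfies
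\[
\Phi\le\Phi^*+\tfrac32\eta\le2-2q-q\varepsilon^2+\tfrac72\eta<2-2q-6\eta\le\Phi(\x).
\]
By Lemma~\ref{lem:convex}, $\x\notin\conv\cT(\y)$ in the general variant, and $\x\notin\cM(\y)$ in the Markovian one.

Suppose now that $b(S)=B/2$. By Lemma~\ref{lem:game}(i), the comparison and (\ref{eq:approx}), contacts lead from $\y$ to a vector whose component $0$ is at least $\omega$, and whose components in $[m]$ sum to at most $-\omega$. We finish with Markovian transforms.

First we make the ratios in $[m]$ equal to their weighted mean. To do so, choose a ratio above the mean and one below it, move them toward each other until one reaches the mean, and repeat. The common ratio is at most $-\omega/A$. Next we treat each $i=0,\dots,m$ in turn. By (\ref{eq:reservoir}), an averaging with $m+1$ would bring $r_i$ into $[-\eta,\eta]$. On the way, $r_i$ passes through its target value, which is $\omega$ for $i=0$ and $-\omega/A$ otherwise, and we stop there. The last component is then correct because the total is conserved. Hence $\x\in\cT(\y)$ in the general variant, and $\x\in\cM(\y)$ in the Markovian one.

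The general variant proves (1) and (2), and the Markovian variant proves (3).
\end{proof}

\begin{example}
In the general variant, let $(d_1,d_2,d_3)=(0.1,\,0.1,\,0.19)$. The set $S=\{1,2\}$ has $g(S)=g(S^c)=0.81$, and gives $\Phi=0.38$. The sets $\{1\}$ and $\emptyset$ give $0.371$ and $0.3439$. By Lemma~\ref{lem:game}, no sequence of contacts and resets does better than the balanced choice.
\end{example}

\section{Applications}\label{appl}

Consider a system with energy levels $E_1,\dots,E_n$ at inverse temperature $\beta$, and let $d_i=e^{-\beta E_i}$. Elementary thermal operations act on the populations of the levels as $\bd$-transforms, and our swaps are the $\beta$-swaps of \cite{LAP}. The populations reachable from $\y$ by sequences and mixtures of such operations form the set $\conv\cT(\y)$. By \cite[Theorem~6]{LAP}, this set is a polytope, and each vertex is obtained from $\y$ by at most $n!$ swaps. Let $\ell(n)$ be the least number that can replace $n!$ in this statement, for all $\bd$ and $\y$.

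\begin{corollary}\label{cor:vertices}
For $n\ge9$, we have $(5/3)^{n/2-3}\le\ell(n)\le n!$. For each such $n$, the lower bound is witnessed by one nondegenerate energy spectrum at all sufficiently high finite temperatures.
\end{corollary}

\begin{proof}
If every vertex were obtained by at most $N$ swaps, then $\cT(\y)\subseteq\conv\cT_N(\y)$. For the spectrum and the vectors of Theorem~\ref{th:length}, this forces $N\ge(5/3)^{n/2-3}$.
\end{proof}

Thus the polynomial growth suggested in \cite[Section~4.3]{SN} fails in the worst case. It fails on an open set of pairs $(\bd,\y)$, because the finitely many strict inequalities (\ref{eq:separate}) survive small perturbations of $\bd$ and $\y$.

Lostaglio and Korzekwa \cite{LK} proved that three conditions are equivalent: a Markovian thermal process carries the populations $\y$ to $\x$; the vector $\y$ continuously thermomajorizes $\x$; and finitely many two-level partial thermalizations carry $\y$ to $\x$. The last condition says that $\x\in\cM(\y)$. Theorem~\ref{th:hard} therefore gives the following.

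\begin{corollary}
When the Gibbs vector and the populations are rational and given in binary, it is NP-hard to decide exact convertibility under elementary thermal operations, with or without mixtures. It is also NP-hard to decide continuous thermomajorization.
\end{corollary}

By contrast, whether some $\bd$-preserving stochastic matrix carries $\y$ to $\x$ is a linear feasibility problem, solvable in polynomial time. The hardness is caused by the restriction to two levels at a time.

\section{Conclusions}

The $\bT$-, $\bA$- and $\bB$-transforms realize majorization in $n-1$ steps, and partial sums tell when this is possible. We have shown that neither feature extends to the weighted transforms that lie between them: in the worst case exponentially many steps are needed, and convertibility is NP-hard.

Both results concern exact conversion. The energies in Section~\ref{sec:length} have exponentially different sizes, and the separating margins in both constructions are extremely small. Our proofs therefore do not exclude short sequences, or fast algorithms, for conversion within an inverse polynomial error. They also leave open whether $\log\ell(n)$ has order $n$, order $n\log n$, or something in between. Finally, the lower bound on length uses swaps that are almost transpositions. We do not know whether it has an analogue for Markovian transforms, or for weights close to the triangular limit.

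\end{document}
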